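\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\lp}{\lesssim_{\mathbb{P}}}

\begin{document}
\title{Three-way Cross-Fitting with Arbitrary Learners: Minimax Estimation of
Conditional Effects when Only the Bias is Known to be Small}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Three-way cross-fitting trains the two nuisance functions of a doubly robust
estimator on separate samples, so that the estimator's bias is bounded by the
product of the two learners' biases. For splines and other linear smoothers,
this leads to errors far below the usual product of root mean squared errors.
We ask how much of this gain follows from small bias alone. We allow arbitrary
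bounded learners, and assume only a bound on the bias of each as a function of
its training size.

In the worst case, three-way cross-fitting then gains nothing, however many
splits are averaged. We recover a polynomial gain by refitting each learner on
many small blocks and regressing the outcome residuals on differences between
the refits. For every pair of bias curves, the resulting pseudo-outcome
regression is minimax optimal, up to logarithms, for conditional covariances and
conditional counterfactual means. If both biases decay as $t^{-a}$ in the
training size $t$, the threshold for root-$n$ estimation of the population
average is $a=(\sqrt3-1)/2$, compared with $a=1/2$ for averaged cross-fitting.
\end{abstract}

\section{Introduction}

Conditional treatment effects are commonly estimated in two stages. An analyst
first fits an outcome regression $\gamma_0$ and an inverse propensity weight
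$\alpha_0$, both functions of the confounders $X$. The fits $\hat\gamma$ and
$\tilde\alpha$ are then combined into a doubly robust \emph{pseudo-outcome},
which is regressed on the variables $C$ used to personalize treatment (e.g.,
\citealp{Kennedy}). Compared with an oracle who knows both nuisance functions,
the analyst incurs a remainder of the form
\begin{equation}
\int(\tilde\alpha-\alpha_0)(\hat\gamma-\gamma_0)\,d\nu, \label{eq:rem}
\end{equation}
where $\nu$ is a weighted version of the covariate distribution.

One body of work treats the learners as black boxes, and bounds
Eq~\eqref{eq:rem} by the product of their root mean squared errors (RMSEs;
\citealp{DML}). This bound cannot be improved if the RMSEs are all that is known
\citep{BKW,JS}. \citet{GuEtAl} and \citet{Gu} improve on it when a learner's
error can be separated into the approximation error and the stochastic error of
a function class.

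A second body of work uses \emph{three-way cross-fitting} (CF), in which
$\tilde\alpha$ and $\hat\gamma$ are trained on different samples \citep{NR}. The
mean of Eq~\eqref{eq:rem} then depends only on the two \emph{biases},
$\E\tilde\alpha-\alpha_0$ and $\E\hat\gamma-\gamma_0$, which undersmoothing can
make much smaller than the RMSEs. \citet{FF} carry this idea over to conditional
linear functionals. Their motivating bias calculation holds for any learners,
but their error bounds are for splines. Other analyses similarly rely on local
polynomials \citep{Kennedy} or wavelet projections \citep{MM}. The closest to a
general result is that of \citet{McClean}, whose expansion holds for arbitrary
learners. It contains additional terms, involving the covariance of a fit at two
different points, which they control for local averaging methods.

This leaves a basic question. \emph{If all we know about two bounded learners is
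that their biases are small, how well can we estimate the target?} To our
knowledge, it has not been posed before.

We answer it up to logarithmic factors. Suppose that the learners have biases
$b_\alpha(t)$ and $b_\gamma(t)$ when trained on $t$ observations. With a sample
of order $n$, the minimax error is the oracle's error plus
\begin{equation}
R_n^\star:=\min_{1\le t_\alpha,t_\gamma\le n}R_n(t_\alpha,t_\gamma),
\label{eq:Rstar}
\end{equation}
where the minimum is over integers and
\begin{equation}
R_n(t_\alpha,t_\gamma):=
\Big\{b_\alpha(t_\alpha)+\frac{t_\alpha}{n}\Big\}
\Big\{b_\gamma(t_\gamma)+\frac{t_\gamma}{n}\Big\}
+\sqrt{\frac{t_\alpha t_\gamma\min(t_\alpha,t_\gamma)}{n^3}}. \label{eq:R}
\end{equation}
By contrast, averaging three-way CF over any collection of splits guarantees
only the product of terms of the form $b(t)+\sqrt{t/n}$. Two-way CF already
attains that product.

Our estimator adds one ridge regression to three-way CF. Algebraically, this
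step is a regularized second order correction \citep{Robins08,Liu,CS}, and can
also be read as a targeting step \citep{TMLE}. What is new is its basis, which
consists of differences between independent refits. Related uses of refits
include stacking \citep{Breiman}, averaging undersmoothed fits across blocks
\citep{ZDW}, and randomized range finding \citep{HMT}.

\subsection{Intuition for regressing on refits}

The following argument is heuristic. Train each learner on $L=n/t$ disjoint
blocks and average the fits. For the moment, suppose that both learners are
unbiased, and that the noise in each fit has unit variance, spread evenly over
the same $N$ directions in function space. Eq~\eqref{eq:rem} is then a sum of
$N$ uncorrelated terms of size $1/(NL)$, and so has size $1/(L\sqrt N)$.

For an undersmoothed spline, $N$ is close to $t$, and the cancellation is
substantial. For a black box, $N$ may be one. The remainder then has mean zero
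but is as large as the product of the RMSEs.

However, low-dimensional noise is easy to locate. The difference between two
refits is pure noise, so when $N<L$, the differences span all of the noisy
directions. A regression in the third sample can then remove the error along
them. The hardest case is $N\approx L$, which leaves a remainder of $L^{-3/2}$.
This is the last term in Eq~\eqref{eq:R}.

Sections \ref{sec:not} and \ref{sec:est} set out notation and estimands.
Section~\ref{sec:proc} defines the estimator, Section~\ref{sec:ass} lists
assumptions, and Section~\ref{sec:res} states the results. Proofs are in the
appendices.

\section{General notation}\label{sec:not}

An observation is $Z=(X,A,Y)$, with $A\in\{0,1\}$. The covariates $X$ take
values in a standard Borel space and include a component $C\in[0,1]^{d_C}$. The
case $d_C=0$, where $C$ is constant, corresponds to population averages. We have
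$7n$ iid observations, divided into training sets $\tilde{\mathbf Z}$ and
$\hat{\mathbf Z}$ of size $3n$ each and an evaluation set $\bar{\mathbf Z}$ of
size $n$. As in \citet{FF}, error is measured at an independent copy $\ddot C$
of $C$.

A \emph{learner} is a measurable rule that maps a training set of any size, and
possibly a fresh random seed, to a function of $x$. We write $\tilde\alpha^{[t]}$
and $\hat\gamma^{[t]}$ for fits on $t$ iid observations, and
$\E\hat\gamma^{[t]}$ for the function $x\mapsto\E\{\hat\gamma^{[t]}(x)\}$.

Let $\|h\|_2^2=\E\{h(X)^2\}$ for a fixed function $h$, and let $|\cdot|$ be the
Euclidean norm. The symbol $\lesssim$ hides constants that depend only on $d_C$
and on the constants $B$ and $s_\psi$ of Section~\ref{sec:ass}. We write
$V_n\lp c_n$ if $V_n=O_\PP(c_n)$ uniformly over the distributions and learners
that satisfy the stated assumptions.

\section{Estimands}\label{sec:est}

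\subsection{Examples}

We study the three targets of \citet{FF}. The first is the conditional
covariance $\psi_{\rm cov}(c)=\E\{{\rm Cov}(A,Y|X)\,|\,C=c\}$. The others are
$\psi_{\rm trt}(c)=\E\{\E(Y|X,A=1)\,|\,C=c\}$ and its analogue $\psi_{\rm ctrl}$
for $A=0$. Without unmeasured confounding, these two are counterfactual means,
and $\tau=\psi_{\rm trt}-\psi_{\rm ctrl}$ is the conditional average treatment
effect (CATE).

\subsection{Linear functionals}

Table~\ref{tab} shows that all three targets have the following form.

\begin{assumption}[Linear functional]\label{a:lin}
There are known functions $J\in\{0,1\}$, $D$ and $m_0$ of $Z$ such that the
target is $\psi(c)=\E\{m_0+D\gamma_0(X)\,|\,C=c\}$, where
$\gamma_0(X)=\E(Y|X,J=1)$.
\end{assumption}

Let $\alpha_0(X)=\E(D|X)/\E(J|X)$, and define the pseudo-outcome
\[
f(Z;\alpha,\gamma)=m_0+D\gamma(X)+J\alpha(X)\{Y-\gamma(X)\}.
\]
The oracle version $f_0=f(\cdot\,;\alpha_0,\gamma_0)$ satisfies
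$\E(f_0|C)=\psi(C)$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
Target & $J$ & $D$ & $m_0$ & $\alpha_0(X)$\\\hline
$\psi_{\rm cov}$ & $1$ & $-A$ & $AY$ & $-\E(A|X)$\\
$\psi_{\rm trt}$ & $A$ & $1$ & $0$ & $1/\E(A|X)$\\
$\psi_{\rm ctrl}$ & $1-A$ & $1$ & $0$ & $1/\E(1-A|X)$\\\hline
\end{tabular}
\caption{The three targets in the form of Assumption~\ref{a:lin}.}\label{tab}
\end{table}

\section{Proposed estimation procedure}\label{sec:proc}

The procedure uses training sizes $t_\alpha,t_\gamma\le n$, a cap $K$ on the
number of refit differences, and a number $r$ of second stage cells.

\subsection{Estimating nuisance functions}

Let $L_\alpha=\lfloor n/t_\alpha\rfloor$ and $K_\alpha=\min(K,L_\alpha)$. Train
the learner for $\alpha_0$ on $3L_\alpha$ disjoint blocks of $\tilde{\mathbf Z}$,
each of size $t_\alpha$. From the resulting fits $\tilde\alpha_l$, form
\[
\tilde\alpha=\frac1{L_\alpha}\sum_{l=1}^{L_\alpha}\tilde\alpha_l
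\qquad\text{and}\qquad
\tilde\Delta_l=\tilde\alpha_{L_\alpha+2l-1}-\tilde\alpha_{L_\alpha+2l},
\quad l=1,\dots,K_\alpha .
\]
Define $L_\gamma$, $K_\gamma$, $\hat\gamma$ and
$\hat\Delta_1,\dots,\hat\Delta_{K_\gamma}$ in the same way from
$\hat{\mathbf Z}$. The two averages and all of the differences are mutually
independent.

\subsection{Conditional effect estimation via corrected pseudo-outcomes}

Divide $[0,1]^{d_C}$ into $r$ equal cubes, with $r=1$ if $d_C=0$. The remaining
steps are run separately in each cube $Q$. Write
\[
\PP_nh=\frac rn\sum_{i=1}^n1(\bar C_i\in Q)h(\bar Z_i),
\qquad \PP h=r\,\E\{1(C\in Q)h(Z)\,|\,h\}.
\]
Let $p(c)$ list the monomials of degree at most $\lfloor s_\psi\rfloor$, in
coordinates that map $Q$ onto the unit cube. Let $q(x)$ list the functions
$\hat\Delta_l(x)$ and the entries of the vectors $p(c)\tilde\Delta_l(x)$.

We first regress the outcome residuals on $q$, with a ridge penalty of one:
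\begin{equation}
\bar\delta=\arg\min_\delta\;
\PP_n\big\{J(Y-\hat\gamma-q^\top\delta)^2\big\}+|\delta|^2. \label{eq:ridge}
\end{equation}
We then regress the corrected pseudo-outcomes on $p$. For $c\in Q$,
\begin{equation}
\hat\psi(c)=p(c)^\top\{\PP_n(pp^\top)\}^{-1}\,
\PP_n\big\{p\,f(\cdot\,;\tilde\alpha,\hat\gamma+q^\top\bar\delta)\big\}.
\label{eq:est}
\end{equation}
The oracle estimator $\hat\psi_{\rm oracle}$ uses $f_0$ in Eq~\eqref{eq:est}
instead. Both are set to zero if the inverse does not exist.

\section{Main assumptions}\label{sec:ass}

Fix a constant $B\ge4$.

\begin{assumption}[Boundedness and positivity]\label{a:bd}
The quantities $Y$, $D$, $m_0$ and $\alpha_0$, and all outputs of both learners,
are bounded in absolute value by $B$. Also, $\Pr(J=1|X)\ge1/B$.
\end{assumption}

The next condition is our only requirement on the learners' accuracy.

\begin{assumption}[Bias curves]\label{a:bias}
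For nonincreasing $b_\alpha,b_\gamma:\{1,2,\dots\}\to[0,1]$ and all $t$,
\[
\|\E\tilde\alpha^{[t]}-\alpha_0\|_2\le2B\,b_\alpha(t),\qquad
\|\E\hat\gamma^{[t]}-\gamma_0\|_2\le2B\,b_\gamma(t).
\]
\end{assumption}

The learners need not be linear, stable or consistent. The factor $2B$ makes the
curve $b\equiv1$ vacuous. Bias bounds indexed by training size are familiar from
the analysis of the trees in a subsampled forest \citep{WA}.

The last two conditions concern only the second stage.

\begin{assumption}[Approximately uniform $C$]\label{a:C}
The density of $C$ lies in $[1/B,B]$, and $r/n\to0$.
\end{assumption}

\begin{assumption}[Smooth target]\label{a:sm}
For each $c$ there is a polynomial $T_c$ of degree at most
$\lfloor s_\psi\rfloor$ with $|\psi(c')-T_c(c')|\le B|c'-c|^{s_\psi}$ for all
$c'$. Here $s_\psi>0$.
\end{assumption}

\section{Main results}\label{sec:res}

Let $\varepsilon_\alpha(t)=b_\alpha(t)+\sqrt{t/n}$ and
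$\varepsilon_\gamma(t)=b_\gamma(t)+\sqrt{t/n}$. Up to constants, these bound the
RMSEs of the averaged fits. We begin with the comparison to the oracle.

\begin{thm}[Error relative to oracle]\label{t:up}
Let $1\le K\le\sqrt{n/r}$ and
$\varepsilon=\varepsilon_\alpha(t_\alpha)+\varepsilon_\gamma(t_\gamma)$. Under
Assumptions \ref{a:lin}--\ref{a:C},
\begin{equation}
\hat\psi(\ddot C)-\hat\psi_{\rm oracle}(\ddot C)\lp
R_n(t_\alpha,t_\gamma)+\frac\varepsilon K+\frac{Kr}{n}. \label{eq:up}
\end{equation}
If $C$ is constant, the bound also holds in mean absolute value.
\end{thm}

With $K=\lfloor\sqrt{n/r}\rfloor$, the last two terms are $O(\sqrt{r/n})$, the
order of the oracle's sampling error. If $\varepsilon\to0$, the choice
$K=\lceil\sqrt{\varepsilon n/r}\,\rceil$ makes them $o(\sqrt{r/n})$. When $R_n$
is also $o(\sqrt{r/n})$, the estimator and the oracle agree to first order.

\begin{cor}[Overall error]\label{c:all}
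Take $r\asymp n^{d_C/(2s_\psi+d_C)}$ and $K=\lfloor\sqrt{n/r}\rfloor$, and let
$(t_\alpha,t_\gamma)$ attain the minimum in Eq~\eqref{eq:Rstar}. Under
Assumptions \ref{a:lin}--\ref{a:sm},
\begin{equation}
\hat\psi(\ddot C)-\psi(\ddot C)\lp n^{-s_\psi/(2s_\psi+d_C)}+R_n^\star.
\label{eq:all}
\end{equation}
The same bound holds for $\hat\psi_{\rm trt}-\hat\psi_{\rm ctrl}$ as an estimate
of the CATE, provided that each arm satisfies Assumptions \ref{a:lin}--\ref{a:C}
and $\tau$ satisfies Assumption~\ref{a:sm}.
\end{cor}

For a simple special case, take $C$ constant and
$t_\alpha=t_\gamma\asymp n^{2/3}$. Theorem~\ref{t:up} gives the root-$n$ rate
whenever both biases at this training size are $O(n^{-1/4})$. The averaged fits
may meanwhile have RMSEs of order $n^{-1/6}$.

The first term in Eq~\eqref{eq:all} is the classical regression rate
\citep{Stone}, and our model contains ordinary regression. To see this, take
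$X=(C,S)$ with $S=\pm1$, let $A$ be an independent fair coin, and let
$Y=S(2A-1)$. Both nuisance functions are then known, and each target is a fixed
nonzero multiple of $\E(S|C)$.

The next theorem shows that the second term is also needed. It applies to
estimators that know the learners completely, and may run them any number of
times, at any training sizes, on real or synthetic data.

\begin{thm}[Lower bound]\label{t:low}
There are absolute constants $c_0>0$ and $n_0$ such that the following holds.
Fix $n\ge n_0$, any curves $b_\alpha,b_\gamma$, and any target in
Table~\ref{tab}. There are a covariate space and two learners for which every
estimator $\check\psi$ based on $7n$ observations satisfies
\[
\sup_P\;\Pr\Big\{|\check\psi(\ddot C)-\psi(\ddot C)|\ge
\frac{c_0R_n^\star}{(\log n)^5}\Big\}\ge\frac13 .
\]
The supremum is over distributions that satisfy Assumptions
\ref{a:lin}--\ref{a:bias} and have $C$ uniform, $Y$ binary and $\psi$ constant.
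\end{thm}

Without the regression in Eq~\eqref{eq:ridge}, the gain disappears.

\begin{thm}[Averaged cross-fitting]\label{t:avg}
Let $C$ be constant, and fix any curves and any target in Table~\ref{tab}. There
are learners and a distribution satisfying Assumptions \ref{a:lin}--\ref{a:bias}
with the following property. Write $\tilde\alpha_I$ and $\hat\gamma_{I'}$ for
fits on nonempty subsets $I,I'$ of the $7n$ observations. If $\check\psi$ is a
convex combination of terms $f(Z_i;\tilde\alpha_I,\hat\gamma_{I'})$, with
weights independent of the data, then
\[
\E|\check\psi-\psi|\gtrsim
\min_{t\le n}\varepsilon_\alpha(t)\;\min_{t\le n}\varepsilon_\gamma(t).
\]
\end{thm}

Since $f$ is affine in each nuisance function, this covers three-way CF with any
number of repeated splits, with or without averaging of the fits. By the
Cauchy--Schwarz inequality, two-way CF with averaged fits has a remainder of at
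most this order. In the worst case, the third split alone therefore does not
improve the rate.

For polynomial bias curves, the minimum in Eq~\eqref{eq:Rstar} has a closed
form.

\begin{cor}[Polynomial bias]\label{c:pow}
If the two curves are $t^{-a}$ and $t^{-a'}$, in either order, with
$0\le a\le a'$, then $R_n^\star\asymp n^{-\kappa}$, where
\[
\kappa=\frac{a'}{1+a'}+
\max\Big\{\frac{a}{1+2a},\;\frac{a(2+a')}{2(1+a)(1+a')}\Big\}.
\]
The bound in Theorem~\ref{t:avg} has exponent $a/(1+2a)+a'/(1+2a')$, which is
strictly smaller whenever $a'>0$. The implied constants depend on $a$ and $a'$.
\end{cor}

When $a=a'$, we have $\kappa=a(4+3a)/\{2(1+a)^2\}$. The root-$n$ rate for
population averages can thus be guaranteed if and only if
\[
a\ge(\sqrt3-1)/2\approx0.366 .
\]
Averaged CF requires $a\ge1/2$. For comparison, undersmoothed splines for an
$s$-smooth function of $d$ variables have $a\approx s/d$, and methods that use
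this structure succeed for $a>1/4$ \citep{NR,Liu}. Small bias alone accounts for
part of that improvement, but not all of it. Even for identical bias curves, the
optimal training sizes are unequal (Appendix~\ref{app:pow}).

At the other extreme, take $a=0$, so that nothing is known about one nuisance
function beyond a bound. Our estimator still has the root-$n$ rate if $a'\ge1$.
Averaged CF cannot guarantee that rate for any $a'$.

\section{Discussion}

We have determined what a bound on the bias of two black-box learners is worth
for estimating conditional linear functionals. It permits a polynomial
improvement over the product of RMSEs. To obtain the improvement, repeated fits
should be used as regressors as well as averaged.

Several questions remain. First, Theorem~\ref{t:low} leaves a logarithmic gap.
It also treats each treatment arm separately, and so we do not claim a lower
bound for their difference. Second, its proof uses covariates outside of $C$
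whose rare values are highly informative about the nuisance functions. Faster
rates may be possible for stable learners, or when both the covariate and
outcome distributions are regular. Third, the best training sizes depend on the
bias curves, and it would be useful to select them from data.

\begin{thebibliography}{99}\small
\bibitem[Balakrishnan et~al.(2023)]{BKW} Balakrishnan, S., Kennedy, E.~H., and
Wasserman, L. (2023). The fundamental limits of structure-agnostic functional
estimation. arXiv:2305.04116.
\bibitem[Breiman(1996)]{Breiman} Breiman, L. (1996). Stacked regressions.
\emph{Machine Learning}, 24:49--64.
\bibitem[Chernozhukov et~al.(2018)]{DML} Chernozhukov, V., Chetverikov, D.,
Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018).
Double/debiased machine learning for treatment and structural parameters.
\emph{Econometrics Journal}, 21:C1--C68.
\bibitem[Chernozhukov and Shi(2026)]{CS} Chernozhukov, V. and Shi, C. (2026).
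Pragmatic deeply debiased ML. arXiv:2611.33069.
\bibitem[Fisher and Fisher(2023)]{FF} Fisher, A. and Fisher, V. (2023).
Three-way cross-fitting and pseudo-outcome regression for estimation of
conditional effects and other linear functionals. arXiv:2306.07230.
\bibitem[Gu(2026)]{Gu} Gu, Y. (2026). Optimal use of a black-box learner in
semiparametric estimation. arXiv:2607.21541.
\bibitem[Gu et~al.(2026)]{GuEtAl} Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026).
Optimally taming biases in black-box models for efficient semiparametric
estimation. arXiv:2606.06368.
\bibitem[Halko et~al.(2011)]{HMT} Halko, N., Martinsson, P.-G., and Tropp, J.~A.
(2011). Finding structure with randomness. \emph{SIAM Review}, 53:217--288.
\bibitem[Jin and Syrgkanis(2024)]{JS} Jin, J. and Syrgkanis, V. (2024).
Structure-agnostic optimality of doubly robust learning for treatment effect
estimation. arXiv:2402.14264.
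\bibitem[Kennedy(2023)]{Kennedy} Kennedy, E.~H. (2023). Towards optimal doubly
robust estimation of heterogeneous causal effects. \emph{Electronic Journal of
Statistics}, 17:3008--3049.
\bibitem[Liu et~al.(2017)]{Liu} Liu, L., Mukherjee, R., Newey, W.~K., and
Robins, J.~M. (2017). Semiparametric efficient empirical higher order influence
function estimators. arXiv:1705.07577.
\bibitem[McClean et~al.(2024)]{McClean} McClean, A., Balakrishnan, S., Kennedy,
E.~H., and Wasserman, L. (2024). Double cross-fit doubly robust estimators:
Beyond series regression. arXiv:2403.15175.
\bibitem[McGrath and Mukherjee(2022)]{MM} McGrath, S. and Mukherjee, R. (2022).
Nuisance function tuning and sample splitting for optimally estimating a doubly
robust functional. arXiv:2212.14857.
\bibitem[Mourtada and Rosasco(2022)]{MR} Mourtada, J. and Rosasco, L. (2022). An
elementary analysis of ridge regression with random design. \emph{Comptes Rendus
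Math\'ematique}, 360:1055--1063.
\bibitem[Newey and Robins(2018)]{NR} Newey, W.~K. and Robins, J.~M. (2018).
Cross-fitting and fast remainder rates for semiparametric estimation.
arXiv:1801.09138.
\bibitem[Robins et~al.(2008)]{Robins08} Robins, J., Li, L., Tchetgen, E., and
van der Vaart, A. (2008). Higher order influence functions and minimax
estimation of nonlinear functionals. \emph{IMS Collections}, 2:335--421.
\bibitem[Robins et~al.(2009)]{Robins09} Robins, J., Tchetgen Tchetgen, E., Li,
L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic
Journal of Statistics}, 3:1305--1321.
\bibitem[Stone(1982)]{Stone} Stone, C.~J. (1982). Optimal global rates of
convergence for nonparametric regression. \emph{Annals of Statistics},
10:1040--1053.
\bibitem[Tsybakov(2009)]{Tsy} Tsybakov, A.~B. (2009). \emph{Introduction to
Nonparametric Estimation}. Springer.
\bibitem[van der Laan and Rubin(2006)]{TMLE} van der Laan, M.~J. and Rubin, D.
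(2006). Targeted maximum likelihood learning. \emph{International Journal of
Biostatistics}, 2(1).
\bibitem[von Rosen(1988)]{vR} von Rosen, D. (1988). Moments for the inverted
Wishart distribution. \emph{Scandinavian Journal of Statistics}, 15:97--109.
\bibitem[Wager and Athey(2018)]{WA} Wager, S. and Athey, S. (2018). Estimation
and inference of heterogeneous treatment effects using random forests.
\emph{Journal of the American Statistical Association}, 113:1228--1242.
\bibitem[Zhang et~al.(2015)]{ZDW} Zhang, Y., Duchi, J., and Wainwright, M.
(2015). Divide and conquer kernel ridge regression. \emph{Journal of Machine
Learning Research}, 16:3299--3340.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{t:up}}\label{app:up}

Fix a cube $Q$. For any fixed scalar or vector function $h$,
\begin{equation}
\E|(\PP_n-\PP)h|^2\le(r/n)\,\PP|h|^2. \label{eq:var}
\end{equation}
By Assumption~\ref{a:C}, $\PP1\le B$ and $\lambda_{\min}\{\PP(pp^\top)\}\gtrsim1$.
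Eq~\eqref{eq:var} then shows that $\{\PP_n(pp^\top)\}^{-1}$ has bounded norm with
probability $1-O(r/n)$. It therefore suffices to fix an entry $w$ of $p$, and to
bound the mean absolute value of
\[
V=\PP_n\big[w\{f(\cdot\,;\tilde\alpha,\hat\gamma+q^\top\bar\delta)-f_0\}\big],
\]
averaged over the cube that contains $\ddot C$. If $C$ is constant, then $p=1$
and $V$ is exactly the difference in Eq~\eqref{eq:up}.

Let $\mathcal H$ be the Hilbert space of functions of $X$ with inner product
$\langle z,z'\rangle=\PP(Jzz')$ and norm $\|\cdot\|$. Define
\[
\phi=w(\tilde\alpha-\alpha_0),\qquad\chi=\hat\gamma-\gamma_0,\qquad
T\delta=q^\top\delta,\qquad M=(I+TT^*)^{-1},
\]
and
\[
\bar G=I+\PP_n(Jqq^\top),\qquad
\bar h_\alpha=\PP_n\{w(D-J\tilde\alpha)q\},\qquad
\bar h_\gamma=\PP_n\{J(Y-\hat\gamma)q\}.
\]
Let $G,h_\alpha,h_\gamma$ be the same quantities with $\PP$ in place of $\PP_n$.
Conditioning on $X$ gives $G=I+T^*T$, $h_\alpha=-T^*\phi$ and $h_\gamma=-T^*\chi$.
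Hence
\begin{equation}
h_\alpha^\top G^{-1}h_\gamma=\langle\phi,(I-M)\chi\rangle. \label{eq:pop}
\end{equation}

Write $\hat f=f(\cdot\,;\tilde\alpha,\hat\gamma)$. Since
$\bar\delta=\bar G^{-1}\bar h_\gamma$, we have
$V=\PP_n\{w(\hat f-f_0)\}+\bar h_\alpha^\top\bar G^{-1}\bar h_\gamma$. Also,
\begin{equation}
\hat f-f_0=(D-J\alpha_0)\chi+J(\tilde\alpha-\alpha_0)(Y-\gamma_0)
-J(\tilde\alpha-\alpha_0)\chi. \label{eq:f}
\end{equation}
The first two terms have mean zero given $X$, so
$\PP\{w(\hat f-f_0)\}=-\langle\phi,\chi\rangle$.

Now put $\delta_\alpha=G^{-1}h_\alpha$, $\delta_\gamma=G^{-1}h_\gamma$,
$u=q^\top\delta_\alpha$ and $v=q^\top\delta_\gamma$. We have
\begin{align}
V={}&-\langle\phi,M\chi\rangle \label{l:1}\\
&+(\PP_n-\PP)\big\{w(\hat f-f_0)+w(D-J\tilde\alpha)v+Ju(Y-\hat\gamma)-Juv\big\}
\label{l:2}\\
&+(\bar h_\alpha-\bar G\delta_\alpha)^\top\bar G^{-1}
(\bar h_\gamma-\bar G\delta_\gamma), \label{l:3}
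\end{align}
as can be checked by expanding Line~\eqref{l:3} and using Eq~\eqref{eq:pop}. We
bound the three lines in terms of the local biases
$b_{\alpha Q}^2=\PP\{(\E\tilde\alpha-\alpha_0)^2\}$ and
$b_{\gamma Q}^2=\PP\{(\E\hat\gamma-\gamma_0)^2\}$.

\subsection{A helpful lemma}

The following lemma says that, after applying $M$, a new refit difference has
little variance in any fixed direction. Its exchangeability argument follows the
analysis of ridge regression by \citet{MR}.

\begin{lem}\label{lem:loo}
Let $U_0,\dots,U_k$ be iid random linear maps from a Euclidean space to
$\mathcal H$, with squared operator norm at most $c$. Let $S$ be an independent,
bounded, positive semidefinite operator, and let
$M=(I+S+\sum_{l=1}^kU_lU_l^*)^{-1}$. For every fixed $z\in\mathcal H$,
\[
\E|U_0^*Mz|^2\le(1+c)^2\|z\|^2/(k+1).
\]
\end{lem}

\begin{proof}
Let $M_+=(M^{-1}+U_0U_0^*)^{-1}$. The identity $M=M_++MU_0U_0^*M_+$ gives
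$U_0^*M=(I+U_0^*MU_0)U_0^*M_+$. Since $\|M\|\le1$, it follows that
$|U_0^*Mz|\le(1+c)|U_0^*M_+z|$. The operator $M_+$ is symmetric in
$U_0,\dots,U_k$, and $\sum_{l=0}^kU_lU_l^*\preceq M_+^{-1}$. Therefore
\[
(k+1)\,\E|U_0^*M_+z|^2
=\E\Big\langle M_+z,\sum_{l=0}^kU_lU_l^*M_+z\Big\rangle
\le\E\langle z,M_+z\rangle\le\|z\|^2.\qedhere
\]
\end{proof}

\subsection{Reducing Line \eqref{l:1}}

We have $TT^*=\sum_l\tilde U_l\tilde U_l^*+\sum_l\hat U_l\hat U_l^*$, where
$\tilde U_l\delta=(p^\top\delta)\tilde\Delta_l$ and $\hat U_ls=s\hat\Delta_l$
for $s\in\mathbb R$. All of these maps have norm $\lesssim1$.

Write $\phi=\phi_0+\phi_1$ and $\chi=\chi_0+\chi_1$, where $\phi_0=\E\phi$ and
$\chi_0=\E\chi$. Then $\|\phi_0\|\le b_{\alpha Q}$ and
$\E\|\phi_1\|^2\lesssim1/L_\alpha$, with analogous bounds for $\chi$. A
difference of two independent fits has twice the covariance of one fit. Thus,
for fixed $z$,
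\[
\E\langle z,\phi_1\rangle^2\le\frac{\E|\tilde U_1^*z|^2}{2L_\alpha},\qquad
\E\langle z,\chi_1\rangle^2=\frac{\E|\hat U_1^*z|^2}{2L_\gamma}.
\]
The quantities $\phi_1$, $\chi_1$ and $M$ are independent. Applying
Lemma~\ref{lem:loo} to each family of maps, with the other family absorbed into
$S$, we obtain
\[
\E\langle Mz,\phi_1\rangle^2\lesssim\frac{\|z\|^2}{L_\alpha K_\alpha},\qquad
\E\langle Mz,\chi_1\rangle^2\lesssim\frac{\|z\|^2}{L_\gamma K_\gamma}.
\]
Use the first bound with $z=\chi_0$ and, conditionally, with $z=\chi_1$. Use the
second with $z=\phi_0$ and $z=\phi_1$. With $K'=\max(K_\alpha,K_\gamma)$, this
gives
\begin{equation}
\E|\langle\phi,M\chi\rangle|\lesssim b_{\alpha Q}b_{\gamma Q}
+\frac{b_{\alpha Q}}{\sqrt{L_\gamma K_\gamma}}
+\frac{b_{\gamma Q}}{\sqrt{L_\alpha K_\alpha}}
+\frac1{\sqrt{L_\alpha L_\gamma K'}}. \label{eq:b1}
\end{equation}

\subsection{Reducing Lines \eqref{l:2} and \eqref{l:3}}

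Condition on both training sets. Let
$e_\alpha^2=\PP\{(\tilde\alpha-\alpha_0)^2\}$ and $e_\gamma^2=\PP(\chi^2)$, both
of which are $\lesssim1$. In $\mathcal H$ we have $u=-(I-M)\phi$ and
$v=-(I-M)\chi$. Positivity therefore gives $\PP u^2\lesssim e_\alpha^2$ and
$\PP v^2\lesssim e_\gamma^2$. Moreover, $|\delta_\gamma|\le\|\chi\|$ and
$|q|^2\lesssim K'$, so $|v|\lesssim\sqrt{K'}e_\gamma$ pointwise. By
Eqs~\eqref{eq:var} and \eqref{eq:f}, Line~\eqref{l:2} has conditional mean
absolute value
\begin{equation}
\lesssim\big(e_\alpha+e_\gamma+\sqrt{K'}e_\alpha e_\gamma\big)\sqrt{r/n}.
\label{eq:b2}
\end{equation}

The two vectors in Line~\eqref{l:3} are
\[
(\PP_n-\PP)\big[q\{w(D-J\tilde\alpha)-Ju\}\big]\quad\text{and}\quad
(\PP_n-\PP)\big[qJ(Y-\hat\gamma-v)\big].
\]
Each has mean squared norm $\lesssim K'r/n$ by Eq~\eqref{eq:var}. Since
$\bar G\succeq I$, Line~\eqref{l:3} has mean absolute value $\lesssim Kr/n$.

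\subsection{Combining the bounds}

We have $\E e_\alpha^2\lesssim b_{\alpha Q}^2+1/L_\alpha$. Because
$\Pr(\ddot C\in Q)\le B/r$, the average of $b_{\alpha Q}^2$ over the cube
containing $\ddot C$ is $\lesssim b_\alpha^2$. The same holds for $\gamma$. After
taking expectations, Cauchy--Schwarz lets us replace
$(b_{\alpha Q},b_{\gamma Q},e_\alpha,e_\gamma)$ by
$(b_\alpha,b_\gamma,\varepsilon_\alpha,\varepsilon_\gamma)$ in
Eqs~\eqref{eq:b1} and \eqref{eq:b2}.

Both bounds are symmetric in the two learners, so suppose that
$L_\gamma\ge L_\alpha$. Then $K'=K_\gamma$. For any $L$, we have
$\{L\min(K,L)\}^{-1/2}\le1/L+1/K$. Hence Eq~\eqref{eq:b1} is
\[
\lesssim b_\alpha b_\gamma+\frac{b_\alpha}{L_\gamma}+\frac{b_\gamma}{L_\alpha}
+\frac1{\sqrt{L_\alpha}L_\gamma}+\frac\varepsilon K
\lesssim R_n+\frac\varepsilon K.
\]
For Eq~\eqref{eq:b2}, note that $\varepsilon\sqrt{r/n}\le\varepsilon/K$. Using
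$K'\le L_\gamma$ and $Kr/n\le1$, we also have
\begin{align*}
\sqrt{\frac{K'r}n}\,\varepsilon_\alpha\varepsilon_\gamma
&\le\varepsilon_\alpha\sqrt{\frac rn}+b_\alpha b_\gamma
+b_\gamma\sqrt{\frac{Kr}{nL_\alpha}}\\
&\le\frac\varepsilon K+b_\alpha b_\gamma+\frac{b_\gamma}{L_\alpha}+\frac{Kr}n .
\end{align*}
This proves Eq~\eqref{eq:up}. \qed

\section{Proof of Corollary \ref{c:all}}

The second stage reproduces polynomials. For $c\in Q$, it follows that
\[
\hat\psi_{\rm oracle}(c)-\psi(c)
=p(c)^\top\{\PP_n(pp^\top)\}^{-1}\PP_n\big[p\{(f_0-\psi)+(\psi-T_c)\}\big].
\]
By Eq~\eqref{eq:var} and Assumption~\ref{a:sm}, this is
$\lp\sqrt{r/n}+r^{-s_\psi/d_C}$, where the second term is absent if $d_C=0$.
Adding Theorem~\ref{t:up} gives Eq~\eqref{eq:all}. For the CATE, apply
Theorem~\ref{t:up} to each arm, and apply the display above to the difference of
the two oracle pseudo-outcomes. \qed

\section{Proof of Theorem \ref{t:low}}

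We construct two priors, indexed by $\omega\in\{0,1\}$, that separate the target
but give nearly the same law to the data (the method of two fuzzy hypotheses;
\citealp{Tsy}). Some observations carry a \emph{hint} among their covariates. A
hint is a noisy copy of one nuisance function, and rarer hints are less biased.

The target will be proportional to the inner product of the two nuisance
perturbations. The data will determine inner products between errors in
$\alpha_0$ and errors in $\gamma_0$ only up to a common additive constant. For
each pair of training sizes, we hide this constant either in the biases or in
the noise, according to which term of Eq~\eqref{eq:R} is large. All $o(1)$ terms
below are uniform in the bias curves.

\subsection{A helpful lemma}

\begin{lem}\label{lem:W}
Let $\mathbf W$ be the Gram matrix of $d$ independent standard Gaussian vectors
in $\mathbb R^N$, where $N\ge\max(8,4d)$. For orthogonal $e,e'\in\mathbb R^d$
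and $s\ge0$, the total variation distance between the laws of $\mathbf W$ and
$\mathbf W-s(ee'^\top+e'e^\top)$ is at most $s|e||e'|/\sqrt N$.
\end{lem}

\begin{proof}
The claim is trivial if $e$ or $e'$ is zero. Otherwise, by orthogonal invariance
and scaling, take them to be the first two coordinate vectors. The Wishart
density is proportional to
$(\det\mathbf W)^{(N-d-1)/2}\exp(-{\rm tr}\,\mathbf W/2)$ on the positive
definite cone. Its extension by zero is continuously differentiable, as the
exponent exceeds one. Its logarithmic derivative in the direction
$ee'^\top+e'e^\top$ is $(N-d-1)(\mathbf W^{-1})_{12}$. Integrating along the
shift bounds the distance by $\frac s2(N-d-1)\,\E|(\mathbf W^{-1})_{12}|$.

The inverse Wishart moment formula \citep{vR} gives
\[
\E\{(\mathbf W^{-1})_{12}^2\}=\frac1{(N-d)(N-d-1)(N-d-3)}.
\]
The distance is thus at most $s/(2\sqrt{N-d-3})$, and $N-d-3\ge3N/8$.
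\end{proof}

\subsection{Assigning a hiding place to each pair of training sizes}

Call an integer $i\ge0$ a \emph{level} if $2^i\le n$. Add one extra index $*$,
which will represent the zero function regarded as a fit. Let
$\Lambda\asymp\log n$ be the total number of indices. Set
\[
\eta=\frac{R_n^\star}{100\Lambda^3},\qquad L_i=\frac n{2^i},\qquad
\rho_i=\frac1{\Lambda L_i},\qquad
\beta_{\alpha i}=b_\alpha(2^i)+\rho_i,\qquad\beta_{\alpha*}=1,
\]
and define $\beta_{\gamma j}$ analogously. Call a pair of indices $(i,j)$ a
\emph{bias pair} if $\beta_{\alpha i}\beta_{\gamma j}\ge\Lambda\eta$, and a
\emph{noise pair} otherwise.

Every pair involving $*$ is a bias pair. Indeed, for a level $j$,
\[
R_n^\star\le R_n(1,2^j)\le3\{b_\gamma(2^j)+1/L_j\}\le3\Lambda\beta_{\gamma j}.
\]
The same holds for $\beta_{\alpha i}$, and $R_n^\star\le6$ handles $(*,*)$.

For a noise pair, the first term of $R_n(2^i,2^j)$ is at most
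$\Lambda^2\beta_{\alpha i}\beta_{\gamma j}<R_n^\star/100$. The second term must
then be at least $R_n^\star/2$, that is,
\begin{equation}
\sqrt{L_iL_j\max(L_i,L_j)}\le2/R_n^\star. \label{eq:noise}
\end{equation}

For each $\omega$, choose two orthonormal systems $(\mathbf a_i)$ and
$(\mathbf g_j)$ in $\mathbb R^{2\Lambda}$, indexed by the levels and $*$, such
that
\begin{equation}
\mathbf a_i^\top\mathbf g_j=
\begin{cases}
\omega\eta/(\beta_{\alpha i}\beta_{\gamma j})&\text{for a bias pair,}\\
0&\text{for a noise pair.}
\end{cases} \label{eq:gram}
\end{equation}
This is possible because the prescribed $\Lambda\times\Lambda$ matrix has entries
in $[0,1/\Lambda]$, and hence operator norm at most one. In particular,
$\mathbf a_*^\top\mathbf g_*=\omega\eta$.

For each noise pair, enlarge the space by a separate orthogonal block of
dimension $N_{ij}=\lceil8\max(L_i,L_j)\rceil$. A \emph{noise vector of type
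$(\alpha,i)$} has independent $N\{0,1/(\Lambda N_{ij})\}$ coordinates in every
block $(i,j)$ with first index $i$, and is zero elsewhere. Type $(\gamma,j)$ is
defined in the same way from the blocks with second index $j$. In either case,
the coordinate variances are at most $1/16$ and sum to at most one.

\subsection{The priors and the learners}

Let $k=n^4$, $\ell=6\log n$, $\lambda=10^{-3}$ and $\sigma=\lambda/16$. Under
either prior, draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_k$
in the enlarged space. Associate with each vector $\mathbf v$ the function
\[
F_{\mathbf v}(u)=\sigma\,{\rm clip}(\mathbf v^\top\zeta_u/\ell),
\qquad u\in\{1,\dots,k\},
\]
where clip truncates to $[-1,1]$. Given $\omega$ and $(\zeta_u)$, we now
describe the law of one observation.

The covariates are $X=(C,U,S,H)$. The components $C$, $U$ and $H$ are
independent, with $C$ uniform and $U$ uniform on $\{1,\dots,k\}$. For every
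integer $i\ge0$, $H$ has label $(\alpha,i)$ with probability $\lambda2^{-i}$, and
label $(\gamma,i)$ with the same probability. Otherwise it is empty. A nonempty
$H$ consists of its label and a hint in $[-4\sigma,4\sigma]^k$. For label
$(\alpha,i)$ with $2^i\le n$, the hint is the function
\begin{equation}
-F_{\mathbf a_*}+(\beta_{\alpha i}-E)F_{\mathbf a_i}+F_\xi. \label{eq:hint}
\end{equation}
Here $E\sim{\rm Bernoulli}(\rho_i)$ and $\xi$ is a noise vector of type
$(\alpha,i)$, drawn independently for each observation. If $2^i>n$, the hint is
$-F_{\mathbf a_*}$. Hints for $\gamma$ are defined analogously from the vectors
$\mathbf g_j$.

Write $\mu=-SF_{\mathbf a_*}(U)$ and $\nu=-SF_{\mathbf g_*}(U)$. Given $(C,U,H)$,
the triple $(S,A,Y)\in\{\pm1\}\times\{0,1\}\times\{\pm1\}$ has mass function
\begin{equation}
\tfrac18\{1+(2A-1)\mu+Y\nu\}\ \text{ for }\psi_{\rm cov},\qquad
\tfrac18\{1+(1-A)\mu+AY\nu\}\ \text{ for }\psi_{\rm trt}. \label{eq:pmf}
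\end{equation}
For $\psi_{\rm ctrl}$, exchange $A$ and $1-A$ in the second formula. The useful
feature of these likelihoods, as in \citet{Robins09}, is that they contain no
product $\mu\nu$.

Direct calculation gives $\gamma_0=\nu$ in every case. For the covariance,
$\alpha_0=-(1+\mu)/2$, and for the other two targets $\alpha_0=2+\mu$. The target
is the constant
\begin{equation}
\psi=\pm\frac1{2k}\sum_{u=1}^kF_{\mathbf a_*}(u)F_{\mathbf g_*}(u),
\label{eq:psi}
\end{equation}
with the negative sign for the covariance.

We next define the learners. Given $t$ observations, let $i=\lceil\log_2t\rceil$.
If the label $(\alpha,i)$ occurs, let $h$ be the first hint with that label, and
set
\[
\tilde\mu(X)=Sh(U)/\pi_t,\qquad\text{where}\quad
\pi_t=1-(1-\lambda2^{-i})^t\ge\lambda/4.
\]
Otherwise, set $\tilde\mu=0$. The learner for $\alpha_0$ substitutes $\tilde\mu$
for $\mu$ in the formula for $\alpha_0$. The learner for $\gamma_0$ returns the
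analogous estimate of $\nu$. Neither rule depends on $\omega$ or $(\zeta_u)$.

We have $|\tilde\mu|\le16\sigma/\lambda=1$. Since $\xi$ is symmetric and clip is
odd, the hint in Eq~\eqref{eq:hint} has mean
$-F_{\mathbf a_*}+b_\alpha(2^i)F_{\mathbf a_i}$. Hence
$|\E\tilde\mu-\mu|\le b_\alpha(2^i)\le b_\alpha(t)$ pointwise. If $2^i>n$, the
bias is zero. The same argument applies to $\gamma_0$. Thus Assumptions
\ref{a:lin}--\ref{a:bias} hold for every value of $\omega$ and $(\zeta_u)$.

\subsection{Separating the targets}

If $\mathbf v$ is a unit vector or an independent noise vector, then
$\E\exp(\mathbf v^\top\zeta_u)=\E\exp(|\mathbf v|^2/2)\le e$. It follows that
$\Pr(|\mathbf v^\top\zeta_u|>\ell)\le2en^{-6}$. The sample involves at most
$7n+2\Lambda$ such vectors. With probability $1-O(1/n)$, therefore, no clipping
occurs at any of the $k$ points.

In that case, Eq~\eqref{eq:psi} equals $\pm\sigma^2/(2\ell^2)$ times an average
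with mean $\omega\eta$ and variance at most $2/k$. Since $R_n^\star\ge n^{-3/2}$,
we have $\eta\sqrt k\to\infty$. With $\Gamma=\pm\sigma^2\eta/(2\ell^2)$, this
shows that
\begin{equation}
\Pr\{|\psi-\omega\Gamma|\le|\Gamma|/4\}=1-o(1)\quad\text{under prior }\omega.
\label{eq:sep}
\end{equation}

\subsection{Comparing the laws of the data}

Replace every observed hint by its unclipped version, leaving $(S,A,Y)$
unchanged. This alters the data with probability $o(1)$.

Next, condition on all labels, all variables $E$, and all values of $C$ and $U$.
Their joint law does not depend on $\omega$. We exclude four events.
\begin{enumerate}
\item Some label has $2^i>n$. This has probability at most $28\lambda$.
\item Some $E$ equals one. The expected number of such hints is at most
$14\lambda$.
\item For some level $i$, the label $(\alpha,i)$ or $(\gamma,i)$ occurs more than
$L_i$ times. Each count has mean $7\lambda L_i$ and variance at most
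$7\lambda L_i$. Chebyshev's inequality bounds the probability by
$2\sum_i8\lambda/L_i\le32\lambda$.
\item Two observations share a value of $U$. This has probability $O(n^{-2})$.
\end{enumerate}
The total excluded probability is at most $0.074+o(1)$.

Form a list of vectors $\mathbf x$, consisting of $\mathbf a_*$ and one vector
$\beta_{\alpha i}\mathbf a_i+\xi$ for each observed h$\alpha$-hint. Form a list of
vectors $\mathbf y$ in the same way from $\mathbf g_*$ and the $\gamma$-hints. Up
to the factor $\sigma/\ell$, the hints' values at $u$ are the inner products of
$\zeta_u$ with the differences $\mathbf x-\mathbf a_*$ and
$\mathbf y-\mathbf g_*$. Let $\mathcal S$ consist of the Gram matrix of each
list, together with all of the numbers $\mathbf x^\top\mathbf y-\omega\eta$.

\emph{The data are a randomization of $\mathcal S$.} Given the two lists, the
data attached to different points $u$ are independent. At $u$, they comprise the
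hints' values and at most one triple $(S,A,Y)$. By Eq~\eqref{eq:pmf}, the mass
function of this triple is a sum of a function of $\mathbf a_*^\top\zeta_u$ and a
function of $\mathbf g_*^\top\zeta_u$. The law of the data at $u$ is therefore
determined by two Gram matrices: that of the differences together with
$\mathbf a_*$, and that of the differences together with $\mathbf g_*$.

Both matrices can be computed from $\mathcal S$ without knowing $\omega$. Every
entry that involves both lists involves a difference, and the constant
$\omega\eta$ cancels in any such entry. Thus the data can be generated from
$\mathcal S$ by a Markov kernel that does not depend on $\omega$.

\emph{The law of $\mathcal S$ barely depends on $\omega$.} For a noise pair
$(i,j)$, restrict the noise vectors of types $(\alpha,i)$ and $(\gamma,j)$ to
their common block. Write their Gram matrix as $\mathbf W_{ij}/(\Lambda N_{ij})$.
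The $\mathbf W_{ij}$ are independent Wishart matrices, and $\mathbf W_{ij}$ has
at most $L_i+L_j\le N_{ij}/4$ rows. Let $e_{ij}$ and $e'_{ij}$ be the indicator
vectors of its $\alpha$ rows and its $\gamma$ rows.

Consider $\mathbf x$ with index $i$ and $\mathbf y$ with index $j$. For a bias
pair, they share no noise block, and Eq~\eqref{eq:gram} gives
$\mathbf x^\top\mathbf y-\omega\eta=0$. For a noise pair,
$\mathbf x^\top\mathbf y$ is an entry of $\mathbf W_{ij}/(\Lambda N_{ij})$. Inner
products within either list involve only fixed constants and the diagonal blocks
of the $\mathbf W_{ij}$. Hence $\mathcal S$ is a fixed function of the matrices
\[
\mathbf W_{ij}-\omega\eta\Lambda N_{ij}
\big(e_{ij}e_{ij}'^\top+e'_{ij}e_{ij}^\top\big).
\]
We have $|e_{ij}||e'_{ij}|\le\sqrt{L_iL_j}$ and $N_{ij}\le9\max(L_i,L_j)$. By
Lemma~\ref{lem:W} and Eq~\eqref{eq:noise}, changing $\omega$ changes their joint
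law by at most
\[
\sum_{\text{noise pairs}}3\eta\Lambda\sqrt{L_iL_j\max(L_i,L_j)}
\le\frac{6\eta\Lambda^3}{R_n^\star}=0.06
\]
in total variation.

\subsection{Conclusion}

For large $n$, the two laws of the data are within total variation
$0.134+o(1)<1/4$. The two error probabilities of any test of $\omega$ thus sum to
at least $3/4$. On the event in Eq~\eqref{eq:sep}, an estimate within
$|\Gamma|/4$ of $\psi$ identifies $\omega$. Under one of the priors, the error is
therefore at least $|\Gamma|/4$ with probability at least $3/8-o(1)\ge1/3$.
Finally, $|\Gamma|\asymp R_n^\star/(\log n)^5$. \qed

\section{Proof of Theorem \ref{t:avg}}

Let $X=(X_1,X_2)$ be standard bivariate Gaussian, let $A$ be a fair coin, and let
$Y$ be a fair sign, all independent. Then $\psi=0$, $\gamma_0=0$, and $\alpha_0$
is a constant. For $|I|=t$, define the constant fits
\[
\tilde\alpha_I=\alpha_0+b_\alpha(t)+\sin\Big(t^{-1/2}\sum_{i\in I}X_{i1}\Big),
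\qquad
\hat\gamma_I=b_\gamma(t)+\sin\Big(t^{-1/2}\sum_{i\in I}X_{i2}\Big).
\]
These satisfy Assumptions \ref{a:bd} and \ref{a:bias}. Given all covariates,
$f(Z_i;\tilde\alpha_I,\hat\gamma_{I'})$ has mean
$-\Pr(J=1)(\tilde\alpha_I-\alpha_0)\hat\gamma_{I'}$.

Let $\xi_j=(7n)^{-1/2}\sum_iX_{ij}$ and $\rho=\sqrt{t/(7n)}$. Gaussian
conditioning gives
\[
\E(\tilde\alpha_I-\alpha_0\,|\,\xi_1)
=b_\alpha(t)+e^{-(1-\rho^2)/2}\sin(\rho\xi_1).
\]
For $\xi_1\in[1,2]$, this is at least
$b_\alpha(t)+\rho/4\gtrsim\min_{t'\le n}\varepsilon_\alpha(t')$. The same holds
for $\hat\gamma_{I'}$ when $\xi_2\in[1,2]$, and the two fits are independent
given $(\xi_1,\xi_2)$.

On the event $\{\xi_1,\xi_2\in[1,2]\}$, every term of the convex combination thus
has a negative conditional mean of at least the claimed order. This event has a
fixed positive probability, and Jensen's inequality completes the proof. \qed

\section{Proof of Corollary \ref{c:pow}}\label{app:pow}

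Write the training sizes as $n^x$ and $n^y$ with $x,y\in[0,1]$, for the learners
with exponents $a$ and $a'$ respectively. Rounding affects only constants. The
first term of Eq~\eqref{eq:R} decays with exponent
$\min(ax,1-x)+\min(a'y,1-y)$. The second decays with the larger of the exponents
$(3-x)/2-y$ and $(3-y)/2-x$.

Consider the first of these two possibilities. Nothing is gained by taking
$x>1/(1+a)$ or $y>1/(1+a')$. We therefore maximize
$\min\{ax+a'y,\,(3-x)/2-y\}$ over the remaining rectangle. For fixed $x$, an
optimal choice is
\[
y=\frac{\min\{1,\,(3-x)/2-ax\}}{1+a'}.
\]
The resulting value is nondecreasing for $x\le1/(1+2a)$, and affine thereafter.
Its maximum is thus attained at $x=1/(1+2a)$ or at $x=1/(1+a)$, with respective
values
\[
\frac a{1+2a}+\frac{a'}{1+a'}\qquad\text{and}\qquad
\frac a{1+a}+\frac{a'}{1+a'}-\frac{aa'}{2(1+a)(1+a')}.
\]
The second possibility gives these expressions with $a$ and $a'$ exchanged. The
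latter expression is symmetric. The former cannot increase under the exchange,
because $s/(1+s)-s/(1+2s)$ is increasing in $s\ge0$ and $a\le a'$. This gives
$\kappa$. When $a=a'>0$, the optimum is $x=1/(1+a)$ and
$y=(2+a)/\{2(1+a)^2\}<x$, up to exchanging the learners.

Finally, $\min_{t\le n}(t^{-a}+\sqrt{t/n})\asymp n^{-a/(1+2a)}$, which gives the
exponent for Theorem~\ref{t:avg}. \qed

\end{document}
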